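\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\begin{document}

\title{On linear regression of combinations of record values without continuity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all distributions, with no atom at the right endpoint, for which a non-zero linear combination of strict record values has linear regression on an earlier and a later record value. Apart from finitely many lowest atoms, they are polynomial images of the exponential distribution, the geometric distribution, or their discrete $q$-analogues. A polynomial of degree $d$ requires at least $d$ record values in the combination, and this bound is attained. In particular, $1$ and $1/2$ are the only Weibull shapes that a combination of two record values can produce.

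\medskip\noindent{\it AMS Subject Classification}. 62G30, 62E10.
\end{abstract}

\section{Introduction and results}

Regression on a pair of record values has been used repeatedly to characterize the exponential distribution; see Bairamov et al.\ (2005), Yanev et al.\ (2008) and Yanev (2012). We begin with some notation. Let $X,X_1,X_2,\ldots$ be independent with common cdf $F$, and let $r_F=\sup\{x:F(x)<1\}$. Put $R_1=X_1$, and let $R_{n+1}$ be the first of the $X_i$ that is strictly larger than $R_n$. All the record values $R_n$ exist almost surely if and only if
\begin{equation}\label{top}
P(X=r_F)=0 .
\end{equation}
We assume (\ref{top}) throughout, and nothing else about $F$.

Akhundov and Nevzorov (2008) discovered that the identity
\begin{equation}\label{AN}
E[R_3-R_2\,|\,R_1=u,R_4=v]=\frac{v-u}{3}
\end{equation}
holds for the Weibull cdf $1-\exp(-cx^\alpha)$ with $\alpha=1/2$ as well as $\alpha=1$. Yanev and Ahsanullah (2009) went on to other combinations of two record values and to non-adjacent covariates. They asked which coefficients single out the exponential distribution, and gave one such choice. Averages of record values were treated by Akhundov and Nevzorov (2007) and Yanev (2010). These works concern absolutely continuous $F$. The results that we know for discrete $F$ have one covariate and a support prescribed in advance; see L\'opez-Bl\'azquez and Weso\l owski (2001) and the survey in the introduction of Karczewski and Weso\l owski (2015).

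We determine how far characterizations of the form (\ref{AN}) can be extended. Let $m\ge1$ and $N\ge2$ be integers, let $a_0,\ldots,a_N$ be real numbers, not all zero, and let $\gamma$ be real. Every linear regression of a combination of record values on an earlier and a later one can be written as
\begin{equation}\label{reg}
E\Big[\sum_{j=0}^N a_jR_{m+j}\ \Big|\ R_m=u,\ R_{m+N}=v\Big]=\gamma .
\end{equation}
Such identities are understood to hold almost surely with respect to the law of the covariates. No moments are needed, because the intermediate record values lie between $u$ and $v$. Denote
\[
a(\xi)=a_0+a_1\xi+\cdots+a_N\xi^N .
\]

For $q>1$ and $n\in\mathbb Z$ put $[n]=(q^n-1)/(q-1)$, and for $q=1$ put $[n]=n$. Call a random variable $Z$ {\it basic with ratio $q$} in each of the following cases, where $c>0$ is arbitrary.
\begin{itemize}
\item[(B1)] $q=1$ and $Z$ is standard exponential.
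\item[(B2)] $q\ge1$, $Z$ takes the values $[1],[2],\ldots$, and $P(Z>[n])=\prod_{i=1}^n(1+cq^i)^{-1}$.
\item[(B3)] $q>1$, $Z$ takes the values $q^n$, $n\in\mathbb Z$, and $P(Z>q^n)=\prod_{i\le n}(1+cq^i)^{-1}$.
\end{itemize}
For $q=1$, (B2) is the geometric distribution. In general (B2) and (B3) describe the first success in trials with geometrically varying odds, a familiar model (Charalambides (2016)).

Let $\ell$ be the left endpoint of the support of the first record value that has a non-zero coefficient in (\ref{reg}). If that record value is $R_n$, then the mass of $F$ on $(-\infty,\ell]$ consists of at most $n$ atoms. We say that $F$ is {\it of type $(q,d)$} if
\[
\ell=Q(0)\quad\mbox{and, given }X>\ell,\ X\mbox{ is distributed as }Q(Z),
\]
where $Z$ is basic with ratio $q$, and $Q$ is a real polynomial of degree $d\ge1$ that is strictly increasing on $\{0\}\cup\operatorname{supp}Z$.

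The upper tail of such an $F$ determines $q$, and determines $Q$ up to an affine substitution. So the type is unique. The law of $Q(Z)$ itself is of type $(q,d)$, whatever the identity. In case (B2) this is because $Z$, given $Z>[n]$, is distributed as $[n]+q^nZ'$ with $Z'$ again as in (B2). Type $(1,1)$ means that above $\ell$ the distribution is exponential or geometric, up to location and scale.

\medskip
{\bf Theorem 1.} {\it Let $F$ satisfy (\ref{top}). Then (\ref{reg}) holds if and only if $\gamma=0$ and $F$ is of a type $(q,d)$ such that}
\begin{equation}\label{div}
(\xi-1)(\xi-q)(\xi-q^2)\cdots(\xi-q^d)\quad\mbox{\it divides}\quad a(\xi).
\end{equation}

For $q=1$ the divisor is $(\xi-1)^{d+1}$. Thus the solutions can be read off from the roots of $a$ in $[1,\infty)$. The continuous ones are polynomials in an exponential variable, so absolute continuity can always be weakened to continuity. Continuity can never be dropped, since an identity with a continuous solution also has a geometric one. No solution has a singular continuous part, and none mixes atoms with a density above $\ell$.

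Our second result is a lower bound on the size of the combination.

\medskip
{\bf Theorem 2.} {\it If a cdf of type $(q,d)$ satisfies (\ref{reg}), then the sequence $a_0,\ldots,a_N$ changes sign at least $d+1$ times, and at least $d$ of $a_1,\ldots,a_{N-1}$ are non-zero. Both bounds are attained for every $q\ge1$ and $d\ge1$.}

\medskip
{\bf Corollary 1.} {\it The Weibull distribution with shape $\alpha$ satisfies some identity (\ref{reg}) if and only if $1/\alpha$ is a positive integer. The least possible number of non-zero coefficients among $a_1,\ldots,a_{N-1}$ is then $1/\alpha$.}

\medskip
Hence no choice of two record values, coefficients and covariates adds a third shape to $1$ and $1/2$. The shape $1/3$ needs three record values, as in
\[
E[4R_2-6R_3+4R_4\,|\,R_1=u,R_5=v]=u+v .
\]

{\bf Corollary 2.} {\it Suppose that the exponential distribution satisfies (\ref{reg}) and that $a_0,\ldots,a_N$ changes sign at most twice. Then, under (\ref{top}), the solutions are exactly the cdf's of type $(1,1)$.}

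\medskip
This applies whenever $a_1,\ldots,a_{N-1}\ge0$. It covers the linear regression of a single record value, treated under smoothness conditions by Yanev (2012). It also covers the identity for averages in Yanev (2010, equation (11)) at all lags; that paper reaches lags one and two.

Next we return to the question of Yanev and Ahsanullah (2009). Let $0<k<n<N$ be integers and let $\tau$ be real. The exponential distribution satisfies
\begin{equation}\label{two}
E[R_{m+n}-\tau R_{m+k}\,|\,R_m=u,R_{m+N}=v]=(1-\tau)u+\frac{n-\tau k}{N}(v-u).
\end{equation}
Put $\tau_0=n(N-n)/(k(N-k))$, and note that $\tau_0<n/k$.

\medskip
{\bf Theorem 3.} {\it Under (\ref{top}), the solutions of (\ref{two}) are exactly the cdf's

(i) of type $(1,1)$, if $\tau<\tau_0$ or $\tau\ge n/k$;

(ii) of types $(1,1)$ and $(1,2)$, if $\tau=\tau_0$;

(iii) of types $(1,1)$ and $(q,1)$, if $\tau_0<\tau<n/k$, where $q$ is the unique root in $(1,\infty)$ of}
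\begin{equation}\label{atwo}
a(\xi)=\xi^n-1-\tau(\xi^k-1)-\frac{n-\tau k}{N}(\xi^N-1).
\end{equation}

Among continuous distributions, therefore, every $\tau\ne\tau_0$ characterizes the shifted exponential. The choice in Theorem 3 of Yanev and Ahsanullah (2009) is the boundary value $\tau=n/k$.

Spacings correspond to $\tau=1$. With $r=N-n$, cases (i), (ii) and (iii) then become $k<r$, $k=r$ and $k>r$. For example, the exponential identity
\[
E[R_4-R_3\,|\,R_1=u,R_5=v]=\frac{v-u}{4}
\]
also holds for the distributions (B3) on the powers of $q=1+\sqrt2$.

The case $\tau=1$ also corrects Theorem 2 and Corollary 3 of Yanev and Ahsanullah (2009). The condition of that theorem forces the regression of the spacing to be a constant multiple of $v-u$, and the solutions listed are the Weibull laws with $\alpha=1$ and $\alpha=1/2$. In fact $\alpha=1/2$ is a solution only for $k=r$. In that case the list is incomplete: for exponential $Z$, the law of $Z+Z^2$ is a solution too.

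Finally, the constant in (\ref{AN}) is the largest possible.

\medskip
{\bf Corollary 3.} {\it There is a cdf satisfying (\ref{top}) and
\[
E[R_3-R_2\,|\,R_1=u,R_4=v]=\theta(v-u)
\]
if and only if $0<\theta\le1/3$. For $0<\theta<1/3$ the solutions are the cdf's of type $(q,1)$, where $q>1$ and $\theta=q/(1+q+q^2)$.}

\medskip
The proofs occupy the remaining three sections.

\section{Proof of Theorem 1}

Define the measure $\omega(dx)=F(dx)/(1-F(x))$ on $(-\infty,r_F)$. Let $\omega^c$ be its non-atomic part and let $w_x$ be its mass at an atom $x$. If $I$ is an interval with $\sup I<r_F$, then $\omega(I)<\infty$. Put $e_0(I)=1$ and
\[
e_k(I)=\omega^{\otimes k}\{(x_1,\ldots,x_k)\in I^k:x_1<\cdots<x_k\}.
\]
We write $e_k(u,v)$ when $I$ is the open interval $(u,v)$. We use two standard formulas of product integration (Gill and Johansen (1990); see Pakes (2004) for this tool in characterization problems):
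\begin{equation}\label{G}
G_I(z):=\sum_{k\ge0}e_k(I)z^k=e^{z\omega^c(I)}\prod_{x\in I}(1+w_xz),
\qquad \frac{1-F(s)}{1-F(t)}=G_{(s,t]}(1).
\end{equation}
Thus $G_I$ is entire, with zeros $-1/w_x$. If $e_k(I)=0$, then $\omega$ on $I$ consists of fewer than $k$ atoms. The restriction of $\omega$ to $(s,r_F)$ and the law of $X$ given $X>s$ determine each other. By (\ref{top}), this restriction has infinite mass and infinite support. For basic variables, $\omega$ is Lebesgue measure on $(0,\infty)$ in case (B1), and has mass $cq^n$ at the $n$th value in cases (B2) and (B3).

Given $R_n=x$, the next record value is distributed as $X$ given $X>x$. Hence $(R_m,\ldots,R_{m+N})$ has the law
\[
e_{m-1}(-\infty,x_0)\,(1-F(x_N))\,\omega(dx_0)\cdots\omega(dx_N),\qquad x_0<\cdots<x_N .
\]
The law of $R_m$ is equivalent to $\omega$ restricted to the interval $U_m=\{x<r_F:e_{m-1}(-\infty,x)>0\}$. With $x_0=u$ and $x_N=v$, put
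\[
\Phi(u,v)=\int_{u<x_1<\cdots<x_{N-1}<v}\Big(\sum_{j=0}^Na_jx_j-\gamma\Big)\,\omega(dx_1)\cdots\omega(dx_{N-1}).
\]
Then (\ref{reg}) is equivalent to
\begin{equation}\label{Phi}
\Phi(u,v)=0\quad\mbox{for $\omega\otimes\omega$-almost all $u<v$ in $U_m$}.
\end{equation}

We need four lemmas. The first removes zero coefficients at the ends.

\medskip
{\bf Lemma 1.} {\it If $a_0=0$, replacing the covariate $R_m$ by $R_{m+1}$ turns (\ref{reg}) into an equivalent identity. If $a_N=0$, so does replacing $R_{m+N}$ by $R_{m+N-1}$.}

\medskip
{\bf Proof.} Let $\tilde\Phi$ correspond to the shorter identity. By the Markov property, the shorter identity implies the longer one. Assume the longer one.

If $a_0=0$, then $\Phi(u,v)=\int_{(u,v)}\tilde\Phi(x,v)\,\omega(dx)$. Fix $v$ such that this vanishes for almost all $u<v$ in $U_m$. Let $s<v$ satisfy $\omega(U_m\cap(-\infty,s])>0$. A set of full measure in $U_m$ contains a non-decreasing sequence $u_i\le s$ with $\omega((u_i,s])\to0$. Hence $\Phi(s,v)=0$ for every such $s$, and so $\tilde\Phi(\cdot,v)=0$ almost everywhere on each such $(s,v)$. These intervals cover $U_{m+1}\cap(-\infty,v)$.

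If $a_N=0$, then $\Phi(u,v)=\int_{(u,v)}\tilde\Phi(u,x)\,\omega(dx)$. Fix $u$ such that this vanishes for almost all $v>u$. Since $\omega([t,r_F))>0$, approximation from the right gives $\Phi(u,t)=0$ for every $t\in(u,r_F)$. So $\tilde\Phi(u,\cdot)=0$ almost everywhere. \hfill$\Box$

\medskip
These reductions change neither $\ell$ nor condition (\ref{div}). If they lead to $N=1$, then (\ref{div}) fails. So does (\ref{reg}), because $R_m$, and $R_{m+1}$ given $R_m$, are non-degenerate. For the rest of this section we may therefore assume that $N\ge2$ and $a_0a_N\ne0$.

The second lemma computes the regression in the model cases. Let $\kappa$ be either Lebesgue measure on $\mathbb R$, with $q=1$, or the measure $\sum_{n\in\mathbb Z}cq^n\delta_{[n]}$. Consider points $u<v$ of its support with at least $N-1$ support points between them. Put $Z_0=u$ and $Z_N=v$. Let $(Z_1,\ldots,Z_{N-1})$ have law proportional to $\kappa^{\otimes(N-1)}$ on $\{u<z_1<\cdots<z_{N-1}<v\}$. For a real polynomial $Q$ of degree $d\ge1$, define
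\[
\Delta(u,v)=\sum_{j=0}^Na_jE\,Q(Z_j).
\]

{\bf Lemma 2.} {\it If (\ref{div}) holds, then $\Delta\equiv0$. Conversely, if $\Delta(u,v)=\gamma$ for all such pairs with $u$ large enough, then $\gamma=0$ and (\ref{div}) holds.}

\medskip
{\bf Proof.} Write $[n]_i=[n][n+1]\cdots[n+i-1]$, with $[n]_0=1$. Fix $u$. Put $\varphi_i(t)=(t-u)^i$ in the Lebesgue case, and $\varphi_i(t)=\prod_{h=0}^{i-1}(t-[b-h])$ in the discrete case with $u=[b]$. We claim that
\begin{equation}\label{mom}
E\,\varphi_i(Z_j)=\frac{[j]_i}{[N]_i}\,\varphi_i(v),\qquad 0\le j\le N,\ i\ge0 .
\end{equation}
This is clear for $j=0$ and $j=N$. For the other $j$, in the Lebesgue case, it is the moment formula of the Beta$(j,N-j)$ distribution.

In the discrete case we use the $q$-binomial theorem in the form
\begin{equation}\label{qbin}
\sum_{0<n_1<\cdots<n_k<n}q^{n_1+\cdots+n_k}=q^{k(k+1)/2}\qb{n-1}{k},
\qquad \qb{n-1}{k}=\frac{[n-1]\cdots[n-k]}{[1]\cdots[k]}.
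\end{equation}
For $v=[b+L]$ and $j\le n\le L-N+j$, it gives
\[
P(Z_j=[b+n])=q^{(n-j)(N-j)}\qb{n-1}{j-1}\qb{L-n-1}{N-j-1}\Big/\qb{L-1}{N-1}.
\]
Increasing each of $n,j,L,N$ by $i$ multiplies this probability by $[n]_i[N]_i/([j]_i[L]_i)$. The new probabilities also sum to one, so the mean of $[n]_i$ is $[j]_i[L]_i/[N]_i$. Since $[b+n]-[b-h]=q^{b-h}[n+h]$, the value $\varphi_i([b+n])$ is a fixed multiple of $[n]_i$. This proves (\ref{mom}).

Expand $Q=\sum_{i=0}^dc_i(u)\varphi_i$ by Newton's formula. Then
\[
\Delta(u,v)=\sum_{i=0}^d\lambda_i\,c_i(u)\varphi_i(v),\qquad \lambda_i=\sum_{j=0}^Na_j\frac{[j]_i}{[N]_i}.
\]
Now $[j]_i$ is a polynomial of exact degree $i$ in $q^j$ if $q>1$, and in $j$ if $q=1$. Hence (\ref{div}) is equivalent to $\lambda_0=\cdots=\lambda_d=0$, which proves the first assertion.

Each $c_i(u)$ is a divided difference of $Q$, so it equals $Q^{(i)}(\eta)/i!$ at a point $\eta$ that tends to infinity with $u$. Thus $c_0(u),\ldots,c_d(u)$ are non-zero for large $u$. If $\Delta(u,v)=\gamma$ for infinitely many $v$, it follows that $\lambda_1=\cdots=\lambda_d=0$ and $\lambda_0Q(u)=\gamma$. Varying $u$ gives $\lambda_0=\gamma=0$. \hfill$\Box$

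\medskip
In the next two lemmas we assume (\ref{reg}). Note that $(\ell,r_F)\subset U_m$. Put $M=N+1$, and call an interval $I$ {\it large} if $e_M(I)>0$. Then $G_I(z)\ge e_M(I)z^M$ for $z>0$. Therefore, for a polynomial $f$ and a large $I$,
\begin{equation}\label{large}
\mbox{if $fG_I$ is a polynomial of degree less than $M$, then $f=0$.}
\end{equation}
Let $s_0$ be the infimum of those $s$ for which $(\ell,s]$ is large, and let $S=(s_0,r_F)$. On $(\ell,s_0]$ the measure $\omega$ consists of finitely many atoms. For $K=(s,t]$ with $\ell<s<t<r_F$, define the entire function
\[
\Psi_K(y,z)=\int_KG_{(s,x)}(z)\;x\;G_{(x,t]}(y)\,\omega(dx).
\]

{\bf Lemma 3.} {\it There are a polynomial $B(y,z)=\prod_{i=1}^\nu(y-\rho_iz)$, with all $\rho_i\in\mathbb C\setminus\{0\}$, and polynomials $p_s(y,z)$, $s\in S$, of bounded total degree and of degree less than $\nu$ in $y$, such that}
\begin{equation}\label{key}
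B(y,z)\Psi_K(y,z)=p_t(y,z)G_K(z)-p_s(y,z)G_K(y)
\end{equation}
{\it for all $K=(s,t]$ with $s<t$ in $S$. They can be chosen so that no $p_s(\rho_iz,z)$ is the zero polynomial.}

\medskip
{\bf Proof.} Let $A(y,z)=\sum_ja_jy^jz^{N-j}$. The coefficient of $y^iz^k$ in $\Psi_K$ is the integral of the $(k+1)$st point over all increasing $(i+k+1)$-tuples in $K$. Hence, for $i,k\ge0$, the coefficient of $y^{i+N}z^{k+N}$ in $A\Psi_K$ is
\[
\gamma\,e_{i+k+N+1}(K)+\iint_{s<u<v\le t}e_k(s,u)\,\Phi(u,v)\,e_i((v,t])\,\omega(du)\,\omega(dv).
\]
The double integral vanishes by (\ref{Phi}), so this coefficient depends only on $i+k$. Consequently $\Theta_K=(y-z)A\Psi_K$ contains no monomial $y^iz^k$ with both $i,k\ge M$. That is, $\Theta_K\in\mathcal Y+\mathcal Z$, where $\mathcal Y$ and $\mathcal Z$ are the spaces of power series in $(y,z)$ of degree less than $M$ in $y$ and in $z$, respectively. Moreover, if $I=(s',s]$ and $K=(s,t]$, then by the definition of $\Psi$,
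\begin{equation}\label{cocycle}
\Theta_{I\cup K}=G_K(y)\Theta_I+G_I(z)\Theta_K .
\end{equation}

For $s\in S$ fix a large $I=(s',s]$ with $s'>\ell$. By (\ref{large}), the series $z^jG_I(z)$, $0\le j<M$, are linearly independent modulo polynomials of degree less than $M$. So there are functionals $\Lambda_0,\ldots,\Lambda_{M-1}$, each a finite linear combination of coefficients of $z^n$ with $n\ge M$, such that $\Lambda_k(z^jG_I(z))=\delta_{jk}$. Acting in the variable $z$, they annihilate $\mathcal Z$ and map $\mathcal Y$ to polynomials in $y$ of degree less than $M$. In particular $g_k=\Lambda_k\Theta_I$ is such a polynomial. Put $p_s=\sum_{k<M}g_k(y)z^k$.

For any $K=(s,t]$, write $\Theta_K=\sum_{k<M}\beta_k(y)z^k+Y$ with $Y\in\mathcal Y$. Applying $\Lambda_k$ to (\ref{cocycle}) shows that $\beta_k(y)+g_k(y)G_K(y)$ is a polynomial of degree less than $M$. Thus
\begin{equation}\label{inY}
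\Theta_K+p_sG_K(y)\in\mathcal Y\qquad\mbox{for all }K=(s,t].
\end{equation}
It follows that $D=\Theta_K+p_sG_K(y)-p_tG_K(z)$ lies in $\mathcal Y$. Take a large $J=(t,t']$. By (\ref{cocycle}) and (\ref{inY}),
\[
G_J(y)D=\big(\Theta_{K\cup J}+p_sG_{K\cup J}(y)\big)-G_K(z)\big(\Theta_J+p_tG_J(y)\big)\in\mathcal Y .
\]
Applying (\ref{large}) to the coefficient of each power of $z$ gives $D=0$. After division by $a_N$, this is (\ref{key}) with $\nu=M$.

Now take a system $B,(p_s)$ as in the first assertion, with $\nu$ as small as possible. Let $\rho$ be one of the $\rho_i$, and put $\pi_s(z)=p_s(\rho z,z)$. By (\ref{key}),
\begin{equation}\label{pi}
\pi_t(z)G_K(z)=\pi_s(z)G_K(\rho z).
\end{equation}
If one $\pi_s$ were zero, all of them would be. We could then divide $B$ and every $p_s$ by $y-\rho z$, contrary to the choice of $\nu$. \hfill$\Box$

\medskip
Put $z=0$ in (\ref{key}) and compare the coefficients of $y^\nu$. This gives $\int_Kx\,\omega(dx)=\sum_{i<\nu}b_ie_{i+1}(K)$, where the $b_i$ depend on $s$ but not on $t$. By taking real parts we may assume that they are real. Since $e_{i+1}(K)=\int_Ke_i(s,x)\,\omega(dx)$, we obtain, for each $s\in S$,
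\begin{equation}\label{poly}
x=\sum_{i<\nu}b_i\,e_i(s,x)\qquad\mbox{for $\omega$-almost all }x>s .
\end{equation}
In particular $\nu\ge2$. The last lemma identifies the masses of $\omega$.

\medskip
{\bf Lemma 4.} {\it One of the following holds.

(a) The measure $\omega$ has no atoms in $S$.

(b) The measure $\omega$ is purely atomic on $(\ell,r_F)$, and no strictly increasing sequence of its atoms there has a limit below $r_F$. Moreover, for some $s\in S$, $c>0$ and $q\ge1$, its restriction to $(s,r_F)$ is $\sum_{n\ge1}cq^n\delta_{x_n}$ with $x_1<x_2<\cdots$.}

\medskip
{\bf Proof.} Call $\rho_1,\ldots,\rho_\nu$ the roots. Throughout, $K=(s,t]$ with $s<t$ in $S$.

{\it Step 1. If there is a root $\rho\ne1$, then $\rho>1$, $\omega^c(S)=0$, and the masses of the atoms in $S$ are unbounded.}

Fix $s$. If $(s,r_F)$ had only finitely many atoms, then $\omega^c(K)>0$ for some $t$, and (\ref{pi}) would make $\exp\{(\rho-1)\omega^c(K)z\}$ rational. So there are infinitely many atoms. Let $W_s$ be the multiset of the numbers $-1/\zeta$, where $\zeta$ runs over the non-zero zeros of $\pi_s$. Comparing zeros in (\ref{pi}) gives the equality of multisets
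\begin{equation}\label{multi}
W_t\uplus\{w_x:x\in K\}=W_s\uplus\{\rho w_x:x\in K\}.
\end{equation}
If $\rho$ were not a positive number, the finite multiset $W_s$ would contain $\{w_x:x\in K\}$ for every $t$. Hence $\rho>0$. For large positive $z$,
\begin{equation}\label{ratio}
\frac{\pi_t(z)}{\pi_s(z)}=e^{(\rho-1)\omega^c(K)z}\prod_{x\in K}\frac{1+\rho w_xz}{1+w_xz}.
\end{equation}
The factors on the right are all at least $1$ or all at most $1$. A non-zero rational function neither grows nor decays exponentially, so $\omega^c(K)=0$.

Summing the elements in (\ref{multi}) now yields $\sum W_t=\sum W_s+(\rho-1)\omega(K)$. The sum on the left has a bounded number of terms, each of which belongs to $W_s$ or has the form $\rho w_x>0$. Since $\omega(K)\to\infty$ as $t\uparrow r_F$, we conclude that $\rho>1$ and that the $w_x$ are unbounded.

{\it Step 2. If $1$ is a multiple root, then the atoms in $S$ have only finitely many different masses.}

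By (\ref{pi}), the non-zero polynomial $\pi(z)=p_s(z,z)$ does not depend on $s$. Differentiating (\ref{key}) in $y$ at $y=z$ shows that $\pi G_K'/G_K$ is a polynomial. Hence
\begin{equation}\label{zero}
\pi(-1/w_x)=0\qquad\mbox{for every atom }x\in S.
\end{equation}

{\it Step 3. Suppose that $s<x<x'$ lie in $S$ and that $\omega$ on $(s,x']$ equals $w\delta_x+w'\delta_{x'}$ with $w,w'>0$. Then $w'/w$ is a root. If $w'=w$, then $1$ is a multiple root.}

For the intervals $(s,x]$ and $(x,x']$, equation (\ref{key}) reads
\[
wxB=p_x(1+wz)-p_s(1+wy),\qquad w'x'B=p_{x'}(1+w'z)-p_x(1+w'y).
\]
Thus $xB=(z-y)p_x$ on the line $y=-1/w$, and $x'B=(z-y)p_x$ on the line $z=-1/w'$. Since $x\ne x'$, the polynomial $B$ vanishes where the lines meet, and there $y/z=w'/w$. If $w'=w$, write $B=(z-y)C$. Then $xC=p_x$ on the first line and $x'C=p_x$ on the second, so $C$ vanishes at the same point.

{\it Step 4. If some root $\rho$ differs from $1$, then (b) holds.}

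By Steps 1 and 2, $\omega$ is purely atomic on $(\ell,r_F)$, all roots are at least $1$, and $1$ is not a multiple root. As $z\to\infty$, the right-hand side of (\ref{ratio}) increases to $\rho^{\,n(K)}$, where $n(K)\le\infty$ is the number of atoms in $K$. So $\deg\pi_t\ge\deg\pi_s$, with equality exactly when $n(K)<\infty$.

Let $t_0\in(s_0,r_F]$. Being non-decreasing and bounded, $\deg\pi_t$ is constant on some interval $[s,t_0)$. The atoms in $(s,t_0)$ are therefore finite in number, or they form a sequence increasing to $t_0$. In the second case their masses $w_1,w_2,\ldots$ satisfy $w_{n+1}\ge qw_n$ by Step 3, where $q$ is the smallest root above $1$. For $t_0<r_F$ this is impossible, since the total mass is finite. For $t_0=r_F$ it must occur, since the total mass is infinite.

Take $t_0=r_F$ and apply (\ref{multi}) with the root $q$. For large $n$ we have $w_n\notin W_s$, so $w_n=qw_i$ for some $i<n$. Then $w_n\le qw_{n-1}\le w_n$. Thus $w_n=qw_{n-1}$ for all large $n$, and increasing $s$ gives (b).

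{\it Step 5. If all roots equal $1$, then (a) or (b) holds.}

Here $B=(y-z)^\nu$ with $\nu\ge2$. By Step 2, each $(s_0,t]$ with $t<r_F$ contains finitely many atoms. If $\omega^c(S)=0$, Step 3 gives (b) with $q=1$. Otherwise some $K$ has no atoms and $h=\omega(K)>0$. Multiplying (\ref{key}) by $e^{-hy}$, we get
\[
(y-z)^\nu\int_Kx\,e^{(z-y)\omega((s,x))}\,\omega(dx)=p_te^{h(z-y)}-p_s .
\]
The operator $\partial=\partial/\partial y+\partial/\partial z$ annihilates the left-hand side, so $(\partial p_t)e^{h(z-y)}=\partial p_s$. As the exponential is not rational, $\partial p_s=0$. Hence $\pi(z)=p_s(z,z)$ is a non-zero constant, and (\ref{zero}) gives (a). \hfill$\Box$

\medskip
{\bf Proof of Theorem 1. Necessity.} Assume (\ref{reg}). We treat the two cases of Lemma 4 in turn.

In case (a), put $H(x)=\omega((s_0,x])$. This continuous non-decreasing function carries $\omega$ on $S$ to Lebesgue measure on $(0,\infty)$. Since $e_i(s,x)=(H(x)-H(s))^i/i!$, formula (\ref{poly}) gives $x=Q(H(x))$ almost everywhere on $(s,r_F)$, for a non-constant polynomial $Q$. The polynomials for different $s$ agree at infinitely many points, so one $Q$ serves on all of $S$. Then $H(Q(t))=t$ for almost all $t>0$, so $Q$ is strictly increasing on $[0,\infty)$. Also $\omega$ on $S$ is the image under $Q$ of Lebesgue measure on $(0,\infty)$. By (\ref{Phi}) and continuity, $\Delta(u,v)=\gamma$ for $0<u<v$. Lemma 2 gives $\gamma=0$ and (\ref{div}) with $q=1$. Put $x_*=Q(0)\ge s_0$. Given $X>x_*$, the variable $X$ is distributed as $Q(Z)$ with $Z$ as in (B1). We show below that $x_*=\ell$.

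In case (b), formula (\ref{qbin}) shows that $e_i(s,x_n)$ is a polynomial in $[n]$. By (\ref{poly}), $x_n=Q([n])$ for $n\ge1$, where $Q$ is a non-constant polynomial. Again (\ref{Phi}) and Lemma 2 give $\gamma=0$ and (\ref{div}). Define $x_n=Q([n])$ for all $n\in\mathbb Z$, and consider the statement
\begin{quote}
$(\mathrm H_n)$: $x_n$ is an atom of $R_m$, $x_n<x_{n+1}<\cdots$, and $\omega$ on $(x_n,r_F)$ equals $\sum_{i>n}cq^i\delta_{x_i}$.
\end{quote}
It holds for $n=1$. Suppose that $(\mathrm H_n)$ holds and $x_n>\ell$. By Lemma 4(b), $R_m$ has a largest atom $u$ below $x_n$, and $\omega((u,x_n))=0$. The equation $\Phi(u,x_{n+N-1})=0$ says that
\[
a_0u+a_1x_n+\cdots+a_Nx_{n+N-1}=0 .
\]
By Lemma 2 the same equation holds with $x_{n-1}$ in place of $u$, so $u=x_{n-1}$.

Next take $v=x_{n+N}$ and regard $\Phi(u,v)$ as a function of the mass $w$ of $\omega$ at $x_n$. This function is affine, and its value at $w=0$ is
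\[
\Phi(x_n,v)+a_0(u-x_n)e_{N-1}(x_n,v)=a_0(u-x_n)e_{N-1}(x_n,v)\ne0 .
\]
So it has at most one zero. The actual mass is a zero by (\ref{Phi}), and $cq^n$ is a zero by Lemma 2. This proves $(\mathrm H_{n-1})$.

If the induction stops at some $x_n=\ell$, then $F$ is of type $(q,d)$. Indeed, take the polynomial $Q([n]+q^nt)$ and $Z$ as in (B2) with constant $cq^n$. If the induction never stops, then $q>1$, because $\omega((-\infty,x_1])<\infty$. Put $Q_*(t)=Q((t-1)/(q-1))$. Then $x_n=Q_*(q^n)$ decreases to $x_*=Q_*(0)\ge\ell$ as $n\to-\infty$. Given $X>x_*$, the variable $X$ is distributed as $Q_*(Z)$ with $Z$ as in (B3).

It remains to prove that $x_*=\ell$, here and in case (a). Suppose that $x_*>\ell$. Then $R_m$ has a largest atom $u$ below $x_*$, and $\omega((u,x_*))=0$. In case (b) this follows from Lemma 4. In case (a) it holds because the mass of $R_m$ below $x_*$ lies in $[\ell,s_0]$, and so consists of finitely many atoms. For almost all $v>x_*$ we have $\Phi(u,v)=0$ and $e_{N-1}(u,v)>0$. All the variables of integration in $\Phi(u,v)$ lie in $[x_*,v)$. Dividing by $e_{N-1}(u,v)$ and letting $v\downarrow x_*$, we find
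\[
a_0u+(a_1+\cdots+a_N)x_*=0 .
\]
Since $a(1)=0$ and $a_0\ne0$, this gives $u=x_*$, a contradiction.

\medskip
{\bf Sufficiency.} Let $\gamma=0$, let $F$ be of type $(q,d)$, and assume (\ref{div}). Then $R_m\ge\ell=Q(0)$, and $\omega$ on $(\ell,r_F)$ is the image under $Q$ of the corresponding measure for $Z$. In cases (B1) and (B2), Lemma 2 gives (\ref{Phi}) directly, including at $u=\ell$. In case (B3), $q^n$ is an affine function of $[n]$, so Lemma 2 gives $\Phi(Q(q^n),v)=0$ for every $n$ and every atom $v>Q(q^n)$. Letting $n\to-\infty$ gives $\Phi(\ell,v)=0$ as well. Hence (\ref{reg}) holds. \hfill$\Box$

\section{Proof of Theorem 2}

By Theorem 1, $a(\xi)$ has at least $d+1$ positive roots, counted with multiplicity. By Descartes' rule of signs, its coefficients change sign at least $d+1$ times. So at least $d+2$ of them are non-zero, and at least $d$ of these are among $a_1,\ldots,a_{N-1}$. For $N=d+1$ and $a(\xi)=\prod_{i=0}^d(\xi-q^i)$, every cdf of type $(q,d)$ satisfies (\ref{reg}) with $\gamma=0$. There are then only $d+2$ coefficients, so both bounds are attained. \hfill$\Box$

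\medskip
{\bf Proof of Corollary 1.} A Weibull variable has the form $(Z/c)^{1/\alpha}$ with $Z$ as in (B1). Being continuous, it has a type exactly when $(t/c)^{1/\alpha}$ is a polynomial in $t$. The type is then $(1,1/\alpha)$, and Theorems 1 and 2 apply. \hfill$\Box$

\medskip
{\bf Proof of Corollary 2.} By Theorem 1, $\gamma=0$ and $(\xi-1)^2$ divides $a(\xi)$. By Descartes' rule this accounts for all positive roots. So (\ref{div}) holds only for $q=d=1$. \hfill$\Box$

\section{Proof of Theorem 3}

Identity (\ref{two}) is (\ref{reg}) with $\gamma=0$ and the polynomial (\ref{atwo}). We have
\[
a(1)=a'(1)=0,\qquad a''(1)=k(N-k)(\tau-\tau_0).
\]
Since $a$ has at most four non-zero coefficients, it has at most three positive roots, counted with multiplicity. If $\tau=\tau_0$, all three equal $1$, and Theorem 1 gives (ii).

Let $\tau\ne\tau_0$. Then $1$ is a root of multiplicity exactly two, and $(1,\infty)$ contains at most one root, which is simple. Such a root exists exactly when the sign of $a$ just to the right of $1$ differs from its sign at infinity. The first sign is that of $\tau-\tau_0$. The leading coefficient of $a$ is $(\tau k-n)/N$ if $\tau\ne n/k$, and $1$ if $\tau=n/k$. So the second sign is positive exactly when $\tau\ge n/k$. The signs differ if and only if $\tau_0<\tau<n/k$. In that case (\ref{div}) holds exactly for the types $(1,1)$ and $(q,1)$, and otherwise only for $(1,1)$. Theorem 1 now gives (iii) and (i). \hfill$\Box$

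\medskip
{\bf Proof of Corollary 3.} Here $a(\xi)=(\xi-1)\big(\xi-\theta(1+\xi+\xi^2)\big)$. By Theorem 1, a solution exists if and only if $\theta=q/(1+q+q^2)$ for some $q\ge1$. This function decreases from $1/3$ to $0$ on $[1,\infty)$. For $q>1$ the roots of $a$ are $1$, $q$ and $1/q$, so (\ref{div}) holds only for the type $(q,1)$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AN07} Akhundov, I.S. and Nevzorov, V.B. (2007). Conditional distributions of record values and characterizations of distributions. {\it J. Math. Sci.} {\bf 145}, 4837--4842.

\bibitem{AN08} Akhundov, I.S. and Nevzorov, V.B. (2008). Characterizations of distributions via bivariate regression on differences of records. In {\it Records and Branching Processes}, Nova Science, New York. (Cited as reported in Yanev and Ahsanullah (2009).)

\bibitem{BAP} Bairamov, I., Ahsanullah, M. and Pakes, A.G. (2005). A characterization of continuous distributions via regression on pairs of record values. {\it Aust. N. Z. J. Stat.} {\bf 47}, 543--547.

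\bibitem{Ch} Charalambides, C.A. (2016). {\it Discrete $q$-Distributions}. Wiley, Hoboken.

\bibitem{GJ} Gill, R.D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. {\it Ann. Statist.} {\bf 18}, 1501--1555.

\bibitem{KW} Karczewski, R. and Weso\l owski, J. (2015). Linearity of regression for weak records, revisited. arXiv:1511.00224.

\bibitem{LW} L\'opez-Bl\'azquez, F. and Weso\l owski, J. (2001). Discrete distributions for which the regression of the first record on the second is linear. {\it Test} {\bf 10}, 121--131.

\bibitem{P} Pakes, A.G. (2004). Product integration and characterization of probability laws. {\it J. Appl. Statist. Sci.} {\bf 13}, 11--31.

\bibitem{Y10} Yanev, G.P. (2010). Characterizations of exponential distribution via conditional expectations of record values. arXiv:1010.3668.

\bibitem{Y12} Yanev, G.P. (2012). Characterization of exponential distribution via regression of one record value on two non-adjacent record values. {\it Metrika} {\bf 75}, 743--760.

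\bibitem{YA} Yanev, G.P. and Ahsanullah, M. (2009). On characterizations based on regression of linear combinations of record values. arXiv:0905.4230.

\bibitem{YAB} Yanev, G.P., Ahsanullah, M. and Beg, M.I. (2008). Characterizations of probability distributions via bivariate regression of record values. {\it Metrika} {\bf 68}, 51--64.

\end{thebibliography}

\end{document}
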